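# LDA via L1-PCA of Whitened Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Martín-Clemente and Zarzoso showed that L1-norm principal component analysis (L1-PCA) of a whitened mixture of two Gaussians can carry out Fisher's linear discriminant analysis (LDA) without labels. We give a short proof of their result for arbitrary priors and covariance matrices. The Lagrangian of the problem is a class average of one function of two real variables, the projected mean and standard deviation. For separated classes, a single scalar inequality shows that this function is concave and decreases with the standard deviation. The same inequality yields the link with LDA. No multivariate Hessian is needed, and the approximations of the original argument become explicit bounds.**

***Index Terms*—Concavity, Fisher's linear discriminant analysis, L1-norm, principal component analysis.**

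## I. Introduction

LINEAR discriminant analysis (LDA) uses labelled data to find a projection that keeps two classes apart. L1-norm principal component analysis (L1-PCA) [1] uses no labels and maximizes the mean absolute value of the projection. Martín-Clemente and Zarzoso [2] discovered that whitening connects the two. For a mixture of two Gaussians, the stationary points of whitened L1-PCA satisfy a weighted form of Fisher's equation. Those that separate the classes well are local maximizers and approach Fisher's direction, with exact agreement when the covariances are equal.

Several related results are known. Peña and Prieto [3] recover the discriminant from the kurtosis, and Radojičić *et al.* [4] study the large-sample behavior of such estimators. Davis *et al.* [5] obtain clustering guarantees for a Max-Cut program, which they relate to the first absolute moment of whitened data. Their two-class analysis assumes equal priors and a common covariance. We know of no proof of the general result of [2] other than the original one.

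That proof integrates the criterion in closed form and differentiates it twice with respect to the projection vector. It then argues that the resulting Hessian matrix is negligible, and uses a separate calculation to exclude a degenerate form of the stationarity equation [2, Apps. A and B].

The present work keeps the first derivative and replaces the other steps with one scalar inequality. Its ingredients are classical. Describing a projection by its class means and standard deviations is the approach of Anderson and Bahadur [6], and our first-order step is a shortened version of that in [2]. Maximality comes from the rule that a concave nonincreasing function of a convex function is concave [7, Sec. 3.2.4]. Our contribution is to observe that this rule applies to the Lagrangian, class by class.

Section II sets up the problem. Section III states and proves the theorem, and Section IV treats more than two classes. Section V concludes. The appendices contain complements that the proof does not use.

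We keep the notation of [2], with vectors and matrices in boldface. Subscripts $m$ and $\sigma$ indicate partial derivatives, and $\boldsymbol A\preceq\boldsymbol B$ means that $\boldsymbol B-\boldsymbol A$ is positive semidefinite.

## II. Background

### A. Assumptions

Let $\boldsymbol x\sim\sum_{i=1}^2\pi_i\,\mathcal N(\boldsymbol\mu_i,\boldsymbol V_i)$ in $\mathbb R^p$, with positive priors, positive definite $\boldsymbol V_i$ and $\Delta\boldsymbol\mu=\boldsymbol\mu_2-\boldsymbol\mu_1\ne\boldsymbol 0$. Write $\pi_0=\min(\pi_1,\pi_2)$. The data are centered, so that

$$\boldsymbol\mu_1=-\pi_2\Delta\boldsymbol\mu,\qquad \boldsymbol\mu_2=\pi_1\Delta\boldsymbol\mu. \tag{1}$$

For $\boldsymbol a\neq\boldsymbol 0$, let $y=\boldsymbol a^\intercal\boldsymbol x$, $\Delta m=\boldsymbol a^\intercal\Delta\boldsymbol\mu$ and

$$m_i=\boldsymbol a^\intercal\boldsymbol\mu_i,\qquad \sigma_i=\sqrt{\boldsymbol a^\intercal\boldsymbol V_i\boldsymbol a},\qquad \alpha_i=\frac{m_i}{\sqrt2\,\sigma_i}. \tag{2}$$

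Within class $i$, $y\sim\mathcal N(m_i,\sigma_i^2)$. By (1) and Jensen's inequality,

$$\mathrm E\{y^2\}=\sum_i\pi_i(m_i^2+\sigma_i^2)=\pi_1\pi_2(\Delta m)^2+\sum_i\pi_i\sigma_i^2, \tag{3}$$

$$\mathrm E\{|y|\}\ge\sum_i\pi_i|m_i|=2\pi_1\pi_2|\Delta m|. \tag{4}$$

### B. LDA Formulation

Let $\boldsymbol S_W=\sum_i\pi_i\boldsymbol V_i$. Fisher's vector is $\boldsymbol a_F=\boldsymbol S_W^{-1}\Delta\boldsymbol\mu$, and $\kappa=\Delta\boldsymbol\mu^\intercal\boldsymbol a_F$ is the squared Mahalanobis distance between the means. We measure lengths $\|\cdot\|_W$ and angles in the inner product $\boldsymbol a^\intercal\boldsymbol S_W\boldsymbol b$. If $\theta$ is the angle between $\boldsymbol a$ and the line spanned by $\boldsymbol a_F$, Fisher's ratio is

$$J_{\rm LDA}(\boldsymbol a)=\frac{\pi_1\pi_2(\Delta m)^2}{\boldsymbol a^\intercal\boldsymbol S_W\boldsymbol a}=\pi_1\pi_2\,\kappa\cos^2\theta. \tag{5}$$

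### C. L1-PCA of Whitened Data

The criterion of [2], called L1-uLDA, is

$$\max_{\boldsymbol a}\ \mathrm E\{|y|\}\quad\text{subject to}\quad \mathrm E\{y^2\}=1. \tag{6}$$

We call $\boldsymbol a$ *feasible* if it meets the constraint. With $\boldsymbol V_0=\mathrm E\{\boldsymbol x\boldsymbol x^\intercal\}$, $\boldsymbol z=\boldsymbol V_0^{-1/2}\boldsymbol x$ and $\boldsymbol w=\boldsymbol V_0^{1/2}\boldsymbol a$, we have $y=\boldsymbol w^\intercal\boldsymbol z$ and $\mathrm E\{y^2\}=\|\boldsymbol w\|_2^2$. Thus (6) is L1-PCA of the whitened data $\boldsymbol z$.

## III. Link Between L1-PCA and LDA

### A. Statement of the Result

Given a feasible $\boldsymbol a$, put $\lambda=\mathrm E\{|y|\}>0$ and, as in [2, Eqn. (25)],

$$\begin{aligned}
\beta_i&=\frac{\sqrt{2/\pi}}{\sigma_i}\,e^{-\alpha_i^2}-\lambda, &\qquad \bar{\boldsymbol S}&=\sum_i\pi_i\beta_i\boldsymbol V_i,\\
\gamma_i&=\lambda m_i-\operatorname{erf}(\alpha_i), & \delta&=\pi_1\pi_2(\gamma_2-\gamma_1).
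\end{aligned} \tag{7}$$

We say that $\boldsymbol a$ *separates the classes* if

$$|\alpha_1|,|\alpha_2|\ge2\qquad\text{and}\qquad \varepsilon\stackrel{\rm def}{=}\frac{3}{\pi_0}\max_i|\alpha_i|^3e^{-\alpha_i^2}<1. \tag{8}$$

For any priors, (8) holds once both $|\alpha_i|$ are large enough, and $\varepsilon\to0$ as they grow. For equal priors the first condition implies the second, since $48e^{-4}<1$.

***Theorem 1:*** Let $\boldsymbol a$ be feasible.

i) It is a stationary point of (6) if and only if

$$\bar{\boldsymbol S}\boldsymbol a=\delta\,\Delta\boldsymbol\mu. \tag{9}$$

ii) If it is stationary and separates the classes, then $\delta\ne0$,

$$(1-\varepsilon)\boldsymbol S_W\preceq-\bar{\boldsymbol S}/\lambda\preceq\boldsymbol S_W\qquad\text{and}\qquad\sin\theta\le\varepsilon.$$

In particular, $J_{\rm LDA}(\boldsymbol a)\ge(1-\varepsilon^2)J_{\rm LDA}(\boldsymbol a_F)$.

iii) Under the hypotheses of ii), it is a strict local maximizer of (6).

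iv) Suppose $\boldsymbol V_1=\boldsymbol V_2$. Then $\boldsymbol a$ is stationary if and only if $\theta=0$ or $\sum_i\pi_i\beta_i=\delta=0$. Hence $\theta=0$ in ii). Moreover, Fisher's direction has a larger criterion value than every direction with $\Delta m=0$ whenever

$$\kappa\,[\,2\pi(\pi_1\pi_2)^2-\pi_1\pi_2\,]>1. \tag{10}$$

Parts i)–iii) are the three conclusions listed in [2, Sec. III-C], with "sufficiently large" made explicit. Part iv) collects the homoscedastic results derived there and in [2, App. C]. For unequal covariances, the equivalence with LDA is obtained in [2] by setting $e^{-\alpha_i^2}$ to zero, which corresponds to the limit $\varepsilon\to0$ in ii). Appendix A shows that it cannot be exact in general at finite separation.

### B. Reduction to Two Variables

Let $\xi$ be a standard normal variable with density $\varphi$, and define

$$h(m,\sigma)=\mathrm E\{|m+\sigma\xi|\},\qquad\sigma>0.$$

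This function is convex, being an average of convex functions. The integrand is Lipschitz in $(m,\sigma)$ with constant $1+|\xi|$, so we may differentiate under the expectation. With $t=m/\sigma$,

$$h_m=\mathrm E\{\operatorname{sign}(t+\xi)\}=\operatorname{erf}(t/\sqrt2),\qquad h_\sigma=\mathrm E\{\xi\operatorname{sign}(t+\xi)\}=2\varphi(t). \tag{11}$$

The trace of the $2\times2$ Hessian of $h$ is therefore

$$\tau=h_{mm}+h_{\sigma\sigma}=\frac{2\varphi(t)}{\sigma}\,(1+t^2). \tag{12}$$

Hold $\boldsymbol a$ and $\lambda$ fixed, and let $k(m,\sigma)=h(m,\sigma)-\frac\lambda2(m^2+\sigma^2)$. Writing $m_i(\boldsymbol b)$ and $\sigma_i(\boldsymbol b)$ for the quantities (2) at a variable vector $\boldsymbol b\neq\boldsymbol 0$, the Lagrangian of (6) is

$$L(\boldsymbol b)=\mathrm E\{|\boldsymbol b^\intercal\boldsymbol x|\}-\frac\lambda2\,\mathrm E\{(\boldsymbol b^\intercal\boldsymbol x)^2\}=\sum_i\pi_i\,k\big(m_i(\boldsymbol b),\sigma_i(\boldsymbol b)\big). \tag{13}$$

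By (11), the coefficients in (7) describe the slopes of $k$ at $(m_i,\sigma_i)$:

$$k_m=-\gamma_i,\qquad k_\sigma=\beta_i\sigma_i. \tag{14}$$

*Proof of i):* The two expectations in (13) are homogeneous of degrees one and two. By Euler's identity, $\boldsymbol a^\intercal\nabla L(\boldsymbol a)=0$, and no multiplier other than $\lambda$ has this property. So $\boldsymbol a$ is stationary exactly when $\nabla L(\boldsymbol a)=\boldsymbol 0$. Since $\nabla m_i=\boldsymbol\mu_i$ and $\nabla\sigma_i=\boldsymbol V_i\boldsymbol a/\sigma_i$, Eqns. (14) and (1) give

$$\nabla L(\boldsymbol a)=\sum_i\pi_i(\beta_i\boldsymbol V_i\boldsymbol a-\gamma_i\boldsymbol\mu_i)=\bar{\boldsymbol S}\boldsymbol a-\delta\,\Delta\boldsymbol\mu.\qquad\blacksquare \tag{15}$$

### C. Link With LDA

Assume (8), and let $\tau_i$ be the value of (12) at $(m_i,\sigma_i)$. Parts ii) and iii) both follow from

$$0<\lambda+\beta_i\le\tau_i\le\varepsilon\lambda. \tag{16}$$

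The first two inequalities hold because $\lambda+\beta_i=\tau_i/(1+2\alpha_i^2)$. For the last, $\sigma_i\le|m_i|$ and (3) give $2\pi_1\pi_2(\Delta m)^2\ge1$. Multiplying (4) by $|m_i|\ge\pi_0|\Delta m|$ then yields $\lambda|m_i|\ge\pi_0$. As $1+2\alpha_i^2\le\frac94\alpha_i^2$,

$$\tau_i=\frac{2|\alpha_i|(1+2\alpha_i^2)e^{-\alpha_i^2}}{\sqrt\pi\,|m_i|}\le\frac{3|\alpha_i|^3e^{-\alpha_i^2}}{|m_i|}\le\varepsilon\lambda .$$

*Proof of ii):* By (16), the matrix $\boldsymbol R=\boldsymbol S_W+\bar{\boldsymbol S}/\lambda=\sum_i\pi_i(1+\beta_i/\lambda)\boldsymbol V_i$ satisfies $\boldsymbol 0\preceq\boldsymbol R\preceq\varepsilon\boldsymbol S_W$. This is the stated bound on $\bar{\boldsymbol S}$. In particular $\bar{\boldsymbol S}$ is invertible, so (9) forces $\delta\ne0$. Equation (9) can also be written as

$$\boldsymbol a+(\delta/\lambda)\,\boldsymbol a_F=\boldsymbol S_W^{-1}\boldsymbol R\,\boldsymbol a .$$

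The map $\boldsymbol S_W^{-1}\boldsymbol R$ is self-adjoint in our inner product, with eigenvalues in $[0,\varepsilon]$. Hence $\boldsymbol a$ lies within $\varepsilon\|\boldsymbol a\|_W$ of Fisher's line, that is, $\sin\theta\le\varepsilon$. The bound on $J_{\rm LDA}$ follows from (5). $\blacksquare$

*Proof of iii):* The Hessian of $h$ is positive semidefinite, so its eigenvalues are at most its trace. By (16) and continuity, this trace is below $\lambda$ on a disc around $(m_i,\sigma_i)$. On that disc $k$ is concave and lies below its tangent plane. Thus, for feasible $\boldsymbol b\ne\boldsymbol a$ near $\boldsymbol a$,

$$\begin{aligned}
k\big(m_i(\boldsymbol b),\sigma_i(\boldsymbol b)\big)-k(m_i,\sigma_i)
&\le\beta_i\big(\sigma_i\,\sigma_i(\boldsymbol b)-\sigma_i^2\big)-\gamma_i\,\boldsymbol\mu_i^\intercal(\boldsymbol b-\boldsymbol a)\\
&<(\beta_i\boldsymbol V_i\boldsymbol a-\gamma_i\boldsymbol\mu_i)^\intercal(\boldsymbol b-\boldsymbol a).
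\end{aligned}$$

The second line uses $\beta_i<0$, from (16), and the Cauchy–Schwarz inequality $\sigma_i\,\sigma_i(\boldsymbol b)>\boldsymbol a^\intercal\boldsymbol V_i\boldsymbol b$. The latter is strict because distinct feasible vectors are not positive multiples of each other. Averaging over the classes and using (15),

$$L(\boldsymbol b)-L(\boldsymbol a)<\nabla L(\boldsymbol a)^\intercal(\boldsymbol b-\boldsymbol a)=0 .$$

On the feasible set, $L$ differs from the criterion by a constant. $\blacksquare$

### D. Equal Covariances

*Proof of iv):* Here $\bar{\boldsymbol S}=(\sum_i\pi_i\beta_i)\boldsymbol S_W$, so (9) reads $(\sum_i\pi_i\beta_i)\,\boldsymbol a=\delta\,\boldsymbol a_F$. This holds if both coefficients vanish, and otherwise it implies $\theta=0$. Conversely, if $\theta=0$, then (15) is a multiple of $\Delta\boldsymbol\mu$. It is orthogonal to $\boldsymbol a$ while $\Delta\boldsymbol\mu$ is not, so it is zero.

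If $\Delta m=0$, then $y$ is standard normal and $\lambda^2=2/\pi$. If $\theta=0$, then (3) and (5) give $(\Delta m)^2=\kappa/(1+\pi_1\pi_2\kappa)$. By (4), $\lambda^2\ge4(\pi_1\pi_2)^2\kappa/(1+\pi_1\pi_2\kappa)$, which exceeds $2/\pi$ under (10). $\blacksquare$

This completes the proof of Theorem 1.

### E. Further Comments

The approximation $\nabla^2L(\boldsymbol a)\approx-\lambda\boldsymbol V_0$ of [2, App. A] was not needed, but it also follows from (16). Let dots denote derivatives at $\boldsymbol a$ along a vector $\boldsymbol v$, so that $\sigma_i\ddot\sigma_i=\boldsymbol v^\intercal\boldsymbol V_i\boldsymbol v-\dot\sigma_i^2\ge0$. Both $\beta_i$ and the eigenvalues of the Hessian of $k$ at $(m_i,\sigma_i)$ lie in $[-\lambda,-(1-\varepsilon)\lambda]$. By the chain rule, $\ddot L$ lies between $-\lambda$ and $-(1-\varepsilon)\lambda$ times $\sum_i\pi_i(\dot m_i^2+\dot\sigma_i^2+\sigma_i\ddot\sigma_i)=\boldsymbol v^\intercal\boldsymbol V_0\boldsymbol v$. Hence

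$$-\lambda\boldsymbol V_0\preceq\nabla^2L(\boldsymbol a)\preceq-(1-\varepsilon)\lambda\boldsymbol V_0 .$$

## IV. The Multiclass Case

Decomposition (13) holds for any number $c$ of Gaussian classes. The stationary points are therefore the feasible solutions of

$$\sum_{i=1}^c\pi_i(\beta_i\boldsymbol V_i\boldsymbol a-\gamma_i\boldsymbol\mu_i)=\boldsymbol 0 .$$

Since $\boldsymbol V_0\boldsymbol a=\sum_i\pi_i(\boldsymbol V_i\boldsymbol a+m_i\boldsymbol\mu_i)$, this is [2, Eqn. (42)].

The proof of iii) used only stationarity and $\tau_i<\lambda$, which implies $\beta_i<0$. Consequently, for any $c$, a stationary point with $\max_i\tau_i<\lambda$ is a strict local maximizer.

## V. Conclusion

The link between whitened L1-PCA and LDA follows from the slopes and curvature of one function of two variables. The slopes give the stationarity equation. One bound on the curvature gives nondegeneracy, closeness to Fisher's direction and local maximality, with constants independent of the dimension and the covariances.

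As in [2], the maximality established for general mixtures is local. It is argued informally in [2, App. C] that (10) should also make Fisher's direction the global solution under equal covariances. Appendix C proves this for priors in $[1/3,2/3]$, where (10) turns out to be unnecessary. We do not settle that question for other priors.

## Appendix

### A. Exact Agreement Can Fail for Unequal Covariances

Take $p=2$, equal priors, $\boldsymbol V_1=\boldsymbol I$, $\boldsymbol V_2=\operatorname{diag}(1,3)$ and $\Delta\boldsymbol\mu=s[1,2]^\intercal$ with $s\ge2$. Then $\boldsymbol a_F=s[1,1]^\intercal$. In this direction, (9) requires $[\beta_1+\beta_2,\ \beta_1+3\beta_2]^\intercal$ to be a multiple of $[1,2]^\intercal$, that is, $\beta_1=\beta_2$. However, $\sigma_2=\sqrt2\,\sigma_1$ and $\alpha_1^2=2\alpha_2^2=9s^2/16$, so

$$\frac{\lambda+\beta_1}{\lambda+\beta_2}=\sqrt2\,e^{-9s^2/32}<1 .$$

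Fisher's direction is therefore not stationary for any $s\geq 2$.

### B. Existence of Separating Stationary Points

We show that the hypotheses of ii) and iii) are met whenever $\kappa$ exceeds a constant depending only on the priors.

For feasible $\boldsymbol a$, let $r=\sum_i\pi_i\sigma_i^2\le 1$. By (3) and (5), $\pi_1\pi_2(\Delta m)^2=1-r$, and $r$ attains its minimum $r_0=1/(1+\pi_1\pi_2\kappa)$ in Fisher's direction. From (1) and $\sigma_i^2\le r/\pi_i$ we get $\alpha_i^2\ge\pi_0(1-r)/(2r)$. By homogeneity and (11),

$$|m|\le h=mh_m+\sigma h_\sigma\le|m|+\sigma e^{-t^2/2}.$$

As $\sum_i\pi_i\sigma_i\le1$, it follows that

$$0\le\mathrm E\{|y|\}-2\sqrt{\pi_1\pi_2(1-r)}\le e^{-\pi_0(1-r)/(2r)}. \tag{17}$$

Maximize the criterion over the compact set of feasible vectors with $r\le2r_0$. As $r_0\to0$, the square-root term in (17) drops by an amount of order $r_0$ between $r=r_0$ and $r=2r_0$, while the error term is $o(r_0)$. For large $\kappa$, the maximizer thus has $r<2r_0$. It is then a local maximizer of (6), hence stationary, and satisfies $\alpha_i^2\ge\pi_0(\pi_1\pi_2\kappa-1)/4$. So (8) holds for large $\kappa$, and $\varepsilon$ decays exponentially in $\kappa$.

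### C. Global Equivalence for Moderately Balanced Classes

Let $\boldsymbol V_1=\boldsymbol V_2$ and $1/3\le\pi_2\le\pi_1$. We show that, on the feasible set, $\mathrm E\{|y|\}$ is a strictly increasing function of $J_{\rm LDA}$.

Put $d=|\Delta m|$. By (3), both classes have standard deviation $\sigma=\sqrt{1-\pi_1\pi_2d^2}$, and $J_{\rm LDA}=\pi_1\pi_2d^2/\sigma^2$ increases strictly with $d$. Since $h$ is even in $m$, the criterion equals

$$F(d)=\pi_1h(\pi_2d,\sigma)+\pi_2h(\pi_1d,\sigma).$$

For $d>0$, let $u=\pi_2d/\sigma$ and $v=\pi_1d/\sigma$, so that $0<u\le v\le2u$. By (11),

$$\frac{F'(d)}{2\pi_1\pi_2}=\int_{-u}^{v}\varphi(t)\,\mathrm dt-v\varphi(u)-u\varphi(v).$$

The integral exceeds $2u\varphi(u)+(v-u)\varphi(v)$, so the right-hand side exceeds $(2u-v)(\varphi(u)-\varphi(v))\ge0$. Thus $F$ is strictly increasing, and the global maximizers of (6) are exactly the two feasible multiples of $\boldsymbol a_F$, for every $\kappa>0$.
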